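# Spatial conditional quantile regression: a short proof of the corrected $L^p$ rate and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^p$ rate and the asymptotic normality stated by Dabo-Niang, Kaid and Laksaci for a kernel conditional quantile estimate on a polynomially mixing random field with a functional covariate. Both statements are false as printed, and we prove them with corrections. Both need a lower bound on the local dependence exponent, which is weaker than the bound invoked in the original argument. The $L^p$ rate needs either a moment condition on the response or a truncation of the error. Normality needs vanishing small ball probabilities and, for large biases, a modified centring. Counterexamples show that none of these corrections can be omitted. The proof rests on the monotonicity of the estimating equation and one cumulant bound.

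*AMS 2010 Subject Classification:* 62M30, 62G08, 62G05, 62G20.

*Key words:* conditional quantile, functional data, mixing random field, cumulants.

## 1. INTRODUCTION

Conditional quantiles provide robust predictors and prediction intervals for spatial data. For finite dimensional covariates, their nonparametric estimation was studied by Hallin *et al.* [13], Dabo-Niang and Thiam [7] and Ould Abdi *et al.* [1]. For functional covariates, Laksaci and Maref [15] obtained almost complete consistency. Dabo-Niang, Kaid and Laksaci ([5], [6]) then considered convergence in $L^p$, and [6] also states asymptotic normality. Our subject is Theorems 1 and 2 of [6].

The argument of [6] starts from a Taylor expansion with a random conditional density estimate in the denominator. This is controlled through [15] and a lemma of Ferraty and Vieu [10]. Moments are then bounded by the ordering of sites of Gao *et al.* [11], and normality comes from the $2^N$ families of blocks of Tran [18]. For density estimates, El Machkouri [9] replaced the blocks by Lindeberg's method.

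The present proof has three steps.

1. The estimate is a zero of a nondecreasing random function, so its distribution is determined by the sign of a bounded sum at a deterministic point. No density estimate or preliminary consistency result is needed, and the case of an empty ball needs no separate lemma.
2. One integral bounds the cumulants of this sum, in any dimension and without ordering the sites. Local dependence enters only through the variance.
3. The same bound gives Lyapunov's condition once the domain is cut in a single direction.

These devices are not new. The first is the classical treatment of sample quantiles (Serfling [17]), used for functional kernel estimates by Gardes and Girard [12]. Bounding a joint cumulant through the largest gap between its indices appears in Doukhan and León [8]; see Björklund and Gorodnik [3] for general index sets. Blocking is due to Bernstein [2], and one-directional blocking of a field is used, for instance, by Bradley and Tone [4]. What we add is their combination, together with the observation that the bandwidth condition of [6] already controls the required cumulants of order three and higher.

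The printed statements of [6] cannot be proved, because they admit counterexamples. We obtain their conclusions with the following changes.

* Both theorems require a lower bound on the local dependence exponent, given in (2).
* The untruncated $L^p$ rate requires a moment condition on the response.
* Normality requires the small ball probability to tend to zero. The bias term of [6] is valid when it is at most of the order of the standard deviation. In general it must be multiplied by a deterministic factor $1+o(1)$.

Several other hypotheses of [6] turn out to be unnecessary (Remark 1).

Sections 2 and 3 describe the model and the hypotheses. Section 4 deduces the theorems from four lemmas and presents the counterexamples. Section 5 contains the remaining proofs.

## 2. THE MODEL

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb N^N$, be a strictly stationary field distributed at each site as $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, and we put $n=n_1\cdots n_N$. Limits are taken as $\min_k n_k\to\infty$ with bounded ratios $n_j/n_k$, so that $n_1\asymp n^{1/N}$.

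Write $F^z$ and $f^z$ for the conditional distribution function and density of $Y$ given $X=z$. Fix $x\in\mathcal F$ and $\alpha\in\,]0,1[$, and let $q=q_\alpha(x)$ solve $F^x(q)=\alpha$. Let $B(x,h)$ be the closed ball of radius $h$, and let $\phi_x(h)=P(X\in B(x,h))>0$.

Given a kernel $K_1$, a distribution function $K_2$ and positive bandwidths $a=a_{\mathbf n}\to0$ and $b=b_{\mathbf n}\to0$, put
$$K_{\mathbf i}=K_1\Big(\frac{d(x,X_{\mathbf i})}{a}\Big),\qquad H_{\mathbf i}(y)=K_2\Big(\frac{y-Y_{\mathbf i}}{b}\Big),\qquad \theta_{\mathbf i}(y)=K_{\mathbf i}\big(H_{\mathbf i}(y)-\alpha\big).$$
The symbols $K,H,\theta$ denote the same quantities built from $(X,Y)$. For $A\subset\mathcal I_{\mathbf n}$ let $S_A(y)=\sum_{\mathbf i\in A}\theta_{\mathbf i}(y)$, and let $S=S_{\mathcal I_{\mathbf n}}$.

The estimate $\widehat q=\widehat q_\alpha(x)$ is any measurable solution of $\sum K_{\mathbf i}H_{\mathbf i}(\widehat q)/\sum K_{\mathbf i}=\alpha$. We set $\widehat q=0$ when all the $K_{\mathbf i}$ vanish. In both cases $S(\widehat q)=0$. Since $S$ is nondecreasing,
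$$S(y)>0\ \Longrightarrow\ \widehat q<y,\qquad\qquad S(y)<0\ \Longrightarrow\ \widehat q>y. \tag{1}$$

Finally, set
$$\phi=\phi_x(a),\qquad m=n\phi,\qquad G(y)=\frac{E[KH(y)]}{EK},$$
so that $ES(y)=nEK\,(G(y)-\alpha)$.

## 3. HYPOTHESES

The letters $c,C$ denote positive constants independent of $\mathbf n$, $y$ and $A$. Inequalities are meant for $n$ large.

### 3.1. Nonparametric model conditions

$H_1$: $F^x$ is of class $\mathcal C^1$ and $f_0:=f^x(q)>0$.

$H_2$: There are $\delta_1,b_1,b_2>0$ such that, for $z_1,z_2$ near $x$ and $y_1,y_2\in[q-\delta_1,q+\delta_1]$,
$$|F^{z_1}(y_1)-F^{z_2}(y_2)|\le C\big(d(z_1,z_2)^{b_1}+|y_1-y_2|^{b_2}\big).$$

$H_3$: $c\,\mathbb I_{[0,1]}\le K_1\le C\,\mathbb I_{[0,1]}$.

$H_4$: $K_2$ is of class $\mathcal C^1$ and $\int|t|^{b_2}\,dK_2(t)<\infty$.

We write $\beta=a^{b_1}+b^{b_2}$. By $H_3$, we have $EK\asymp EK^2\asymp\phi$ and $|\theta_{\mathbf i}(y)|\le C\,\mathbb I\{X_{\mathbf i}\in B(x,a)\}$.

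### 3.2. Dependency conditions

Fix $p\ge1$ and $\delta>N(p+2)$.

#### 3.2.1. *Local dependence condition*

For some $v$,
$$\sup_{\mathbf i\ne\mathbf j}P\big(X_{\mathbf i}\in B(x,a),\,X_{\mathbf j}\in B(x,a)\big)\le C\phi^{1+v},\qquad \frac{N}{\delta+1-N}\le v\le1. \tag{2}$$

#### 3.2.2. *Mixing condition*

There is a nonincreasing function $\varphi$ such that, for finite sets of sites $E,E'$ and events $D\in\sigma(Z_{\mathbf i},\mathbf i\in E)$, $D'\in\sigma(Z_{\mathbf i},\mathbf i\in E')$,
$$|P(D\cap D')-P(D)P(D')|\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')), \tag{3}$$
and
$$\sum_{t\ge1}t^{\delta}\varphi(t)<\infty. \tag{4}$$
In particular $t^\delta\varphi(t)\to0$. The bandwidth satisfies

$H_5$: $\delta>5N$ and $m\ge c\,n^{5N/\delta}$.

Throughout, $r$ is the largest even integer with $N(r-1)<\delta$. Since $N(r+1)\ge\delta$, we have $r>p+1$ and $r\ge6$.

*Remark 1.* Hypotheses $H_1$–$H_5$, (3) and (4) follow from those of [6]. There the $\sigma$-fields are written with $X_{\mathbf i}$ alone, but the mixing field is $Z_{\mathbf i}$, as here. We use closed balls to match the support of $K_1$.

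The inequality in (2) is the case $k=2$ of condition (2)(ii) of [6]. That condition asks only for a positive exponent $v_2$, but the proof of Lemma 4 of [6] invokes $v_2>1$. Our lower bound on $v$ is smaller than $1/4$.

We do not use the conditions of [6] on $k\ge3$ sites, on the joint conditional densities, or on the size of $b_{\mathbf n}$ from below.

## 4. MAIN RESULTS

### 4.1. Weak consistency

**THEOREM 1.** *Assume $H_1$–$H_5$ and (2)–(4), with $p\geq1$ and $\delta>N(p+2)$.*

(i) *For each fixed $M>0$,* $\ \big\|\min(|\widehat q-q|,M)\big\|_p=O(\beta+m^{-1/2})$.

(ii) *If, in addition, $E\big(|Y|^s\mid X\in B(x,a)\big)=O(1)$ for $s=p(r+2)/(r-p)$, then*
$$\|\widehat q_\alpha(x)-q_\alpha(x)\|_p=O\big(a_{\mathbf n}^{b_1}+b_{\mathbf n}^{b_2}\big)+O\Big(\big(n\,\phi_x(a_{\mathbf n})\big)^{-1/2}\Big).$$

We always have $s<p(p+3)$, and $s\to p$ as $\delta\to\infty$. We do not claim that this $s$ is optimal. Part (i) gives the rate, with no moment condition, for the projection of $\widehat q$ on any fixed compact interval containing $q$.

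The proof uses three lemmas, in which $\kappa_k$ denotes the cumulant of order $k$.

**LEMMA 1.** *Under $H_2$–$H_4$, for $j=1,2$, $z\in B(x,a)$ and $|y-q|\le\delta_1/2$,*
$$\big|E\big(H(y)^j\mid X=z\big)-F^x(y)\big|\le C\beta .$$
*In particular, $|G(y)-F^x(y)|\le C\beta$.*

**LEMMA 2.** *Under $H_3$, $H_5$, (3) and (4), for $2\le k\le r$, $A\subset\mathcal I_{\mathbf n}$ and $y\in\mathbb R$,*
$$|\kappa_k(S_A(y))|\le C|A|\,\phi\,m^{(k-1)/5}.$$

**LEMMA 3.** *Under $H_3$ and (2)–(4), uniformly in $A$ and $y$,*
$$\operatorname{Var}S_A(y)=|A|\big(\operatorname{Var}\theta(y)+O(\phi)\big).$$
*If $\phi\to0$, then $O(\phi)$ can be replaced by $o(\phi)$.*

*Proof of Theorem 1.* We have $|\kappa_k(S(y))|\le Cm^{k/2}$ for $2\le k\le r$. For $k=2$ this is Lemma 3. For $k\ge3$ it is Lemma 2, because $1+(k-1)/5\le k/2$. The $r$th central moment is a sum of products of cumulants whose orders are at least 2 and add up to $r$. Hence
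$$E\big(S(y)-ES(y)\big)^r\le Cm^{r/2}. \tag{5}$$

Choose $t_0\in\,]0,\delta_1/2]$ with $f^x\ge f_0/2$ on $[q-t_0,q+t_0]$. By Lemma 1, there is a constant $C_0$ such that
$$\pm\big(G(q\pm t)-\alpha\big)\ge f_0t/4\qquad\text{for } C_0\beta\le t\le t_0. \tag{6}$$
For such $t$ we have $\pm ES(q\pm t)\ge cmt$. By (1), (5) and Markov's inequality,
$$P(|\widehat q-q|\ge t)\le P\big(S(q+t)\le0\big)+P\big(S(q-t)\ge0\big)\le C\,(t\sqrt m)^{-r}. \tag{7}$$
Put $\varepsilon=C_0\beta+m^{-1/2}$. Since $r>p$,
$$E\min(|\widehat q-q|,t_0)^p\le\varepsilon^p+Cm^{-r/2}\int_\varepsilon^\infty t^{p-1-r}\,dt\le C\varepsilon^p .$$
This proves (i), since replacing $t_0$ by $M$ only changes the constant.

For (ii), choose $c_0>0$ with $K_2(-c_0)<\alpha<K_2(c_0)$. By (1),
$$|\widehat q|\le c_0b+\max\{|Y_{\mathbf i}|:K_{\mathbf i}>0\},$$
with $\max\emptyset=0$. Bounding the maximum of the $|Y_{\mathbf i}|^s$ by their sum gives $E|\widehat q-q|^s\le Cm$. Hölder's inequality, (7) at $t=t_0$ and the definition of $s$ now yield
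$$E\big[|\widehat q-q|^p\,\mathbb I\{|\widehat q-q|\ge t_0\}\big]\le Cm^{p/s}\,m^{-(r/2)(1-p/s)}=Cm^{-p/2}.$$
Together with (i), this proves (ii). ∎

### 4.2. Asymptotic normality

As in [6], we add two smoothness conditions.

$H_2'$: There are $d_1,d_2>0$ such that, for $z_1,z_2$ near $x$ and all real $y_1,y_2$,
$$|f^{z_1}(y_1)-f^{z_2}(y_2)|\le C\big(d(z_1,z_2)^{d_1}+|y_1-y_2|^{d_2}\big).$$

$H_4'$: $\int|t|^{d_2}\,dK_2(t)<\infty$.

Define
$$V_{\mathbf n}=\alpha(1-\alpha)\,nEK^2,\qquad \sigma_{\mathbf n}=\frac{\sqrt{V_{\mathbf n}}}{f_0\,nEK}\asymp m^{-1/2},\qquad C_{\mathbf n}=\frac{\alpha-G(q)}{f_0}=O(\beta).$$
The last two are the normalisation and the bias term used in the proof of Theorem 2 of [6], where $\psi_{K_1^j}(a_{\mathbf n})$ stands for $EK^j$.

**THEOREM 2.** *Assume $H_1$–$H_5$, $H_2'$, $H_4'$, (2)–(4) and $\phi_x(a_{\mathbf n})\to0$. Let $q_{\mathbf n}$ solve $G(q_{\mathbf n})=\alpha$. Then*
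$$\frac{\widehat q-q_{\mathbf n}}{\sigma_{\mathbf n}}\to N(0,1)\ \text{ in distribution},\qquad q_{\mathbf n}=q+C_{\mathbf n}(1+o(1)).$$
*In particular, $(\widehat q-q-C_{\mathbf n})/\sigma_{\mathbf n}\to N(0,1)$ whenever $C_{\mathbf n}\sqrt m=O(1)$.*

No moment of $Y$ is needed here. We use one more lemma.

**LEMMA 4.** *Assume $H_1$–$H_5$, (2)–(4) and $\phi\to0$. For any deterministic sequence $y_{\mathbf n}\to q$,*
$$\frac{S(y_{\mathbf n})-ES(y_{\mathbf n})}{\sqrt{V_{\mathbf n}}}\to N(0,1).$$

*Proof of Theorem 2.* By Fubini's theorem, $G$ has the density
$$g(y)=\frac1{EK}\,E\Big[K\int f^X(y-bt)\,dK_2(t)\Big].$$
By $H_2'$ and $H_4'$, $|g(y)-f_0|\le C(a^{d_1}+b^{d_2}+|y-q|^{d_2})$. Therefore
$$G(y')-G(y)=(f_0+o(1))(y'-y)\qquad\text{whenever } y,y'\to q. \tag{8}$$
By (6), $q_{\mathbf n}\to q$. Applying (8) to $q$ and $q_{\mathbf n}$ gives $q_{\mathbf n}-q=C_{\mathbf n}(1+o(1))$.

Fix $u\in\mathbb R$ and let $y_{\mathbf n}=q_{\mathbf n}+u\sigma_{\mathbf n}$. By (8), $ES(y_{\mathbf n})=(u+o(1))\sqrt{V_{\mathbf n}}$. Lemma 4 then gives $S(y_{\mathbf n})/\sqrt{V_{\mathbf n}}\to N(u,1)$. By (1),
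$$P\big(S(y_{\mathbf n})>0\big)\le P(\widehat q\le y_{\mathbf n})\le P\big(S(y_{\mathbf n})\ge0\big).$$
Both bounds tend to $\Phi(u)$, where $\Phi$ is the standard normal distribution function. ∎

**COROLLARY 1.** *Under the hypotheses of Theorem 2, suppose that $\beta\sqrt m\to0$, that $K_1$ is $\mathcal C^1$ on $[0,1]$, and that $\phi_x(ta)/\phi_x(a)\to\lambda(t)$ for $t\in[0,1]$. Put $\mu_j=K_1^j(1)-\int_0^1(K_1^j)'(t)\lambda(t)\,dt$. Then*
$$\sqrt m\,(\widehat q-q)\to N\Big(0,\ \frac{\alpha(1-\alpha)\mu_2}{f_0^2\mu_1^2}\Big).$$

Indeed, $EK^j=K_1^j(1)\phi-\int_0^1(K_1^j)'(t)\phi_x(ta)\,dt$, so $EK^j/\phi\to\mu_j$ by dominated convergence.

### 4.3. Why the corrections are needed

The following examples play no part in the proofs of the theorems. In all of them
$$N=1,\quad \mathcal F=[0,1],\quad x=0,\quad \alpha=\tfrac12,\quad K_1=\mathbb I_{[0,1]},\quad K_2=\Phi,\quad a=n^{-1/10},\quad b=n^{-1/2},$$
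and $\delta\ge10$. Each satisfies the hypotheses of [6], with $\tau=1$ and $\eta_0=1/10$ in the bandwidth condition of that paper.

*Example 1 (moments).* Let the $Z_i$ be i.i.d., with $X$ uniform and $Y$ an independent Cauchy variable. With positive probability, $X_1$ is the only covariate in the ball. On this event, which is independent of $Y_1$, we have $\widehat q=Y_1$. Thus $E|\widehat q-q|=\infty$ for every $n\ge2$.

*Example 2 (centring).* Let the $Z_i$ be i.i.d., with $X$ uniform and $F^z(y)=\Phi(y-z)$. Then
$$G(y)=\frac1a\int_0^a\Phi\Big(\frac{y-z}{\sqrt{1+b^2}}\Big)\,dz .$$
Hence $q=0$ and $q_n=a/2$, whereas $C_n=a/2-a^3/24+O(a^5)$. Since $a^3=n^{-3/10}$ and $\sigma_n\asymp n^{-9/20}$, Theorem 2 shows that $(\widehat q-q-C_n)/\sigma_n\to\infty$ in probability. Adding a term $O(b)$ to $C_n$, as the statement in [6] allows, does not change this.

*Example 3 (small balls).* Let $X_i=0$ and $Y_i=(\varepsilon_i+\varepsilon_{i+1})/\sqrt2$, with i.i.d. standard normal $\varepsilon_i$. The indicators of $\{Y_1\le0\}$ and $\{Y_2\le0\}$ have covariance $1/12$. Hence $\operatorname{Var}S(y_n)\sim5n/12$ when $y_n\to0$, while $V_n=n/4$. The proof of Theorem 2, with the central limit theorem for bounded 1-dependent arrays in place of Lemma 4, gives the limit $N(0,5/3)$.

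*Example 4 (local dependence).* For $N=1$, the lower bound in (2) is $1/\delta$. For every $\delta\ge10$ and $0<v<1/\delta$, there is a process with standard normal $Y$ which satisfies the probability bound in (2), has $q=q_n=C_n=0$ and $\beta=o(m^{-1/2})$, and for which $\sqrt m\,\widehat q$ is not tight. Both theorems then fail, so the bound on $v$ is sharp in this case. The construction is at the end of Section 5.

## 5. APPENDIX

Besides Lyapunov's central limit theorem, we use two classical facts.

**(a)** (Ibragimov [14].) Let $U,U'$ be complex random variables bounded by 1 and measurable for two $\sigma$-fields with strong mixing coefficient $\rho$. Then $|EUU'-EU\,EU'|\le16\rho$.

**(b)** (Leonov and Shiryaev [16].) The joint cumulant is
$$\kappa(\xi_1,\dots,\xi_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{D\in\pi}E\prod_{j\in D}\xi_j,$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. It is multilinear, and $\kappa_k(\xi)=\kappa(\xi,\dots,\xi)$. It vanishes when the variables split into two nonempty independent groups. Conversely, $E\xi^k=\sum_\pi\prod_{D\in\pi}\kappa_{|D|}(\xi)$.

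*Proof of Lemma 1.* For $j=1,2$, the function $K_2^j$ is a distribution function and $dK_2^j\le2\,dK_2$. By Fubini's theorem,
$$E\big(H(y)^j\mid X=z\big)=\int F^z(y-bt)\,dK_2^j(t).$$
Moreover $|F^z(y-bt)-F^x(y)|\le C(a^{b_1}+|bt|^{b_2})$ for every $t$. This is $H_2$ if $|bt|\le\delta_1/2$, and otherwise it holds because the left side is at most 1. Integrate and use $H_4$. ∎

*Proof of Lemma 2.* We drop $y$ from the notation. For $(\mathbf i_1,\dots,\mathbf i_k)\in A^k$, define the gap
$$\Delta=\max_{\emptyset\ne J\subsetneq\{1,\dots,k\}}\operatorname{dist}\big(\{\mathbf i_j\}_{j\in J},\{\mathbf i_j\}_{j\notin J}\big).$$
With the convention $0^{-\delta}=\infty$, we claim that
$$|\kappa(\theta_{\mathbf i_1},\dots,\theta_{\mathbf i_k})|\le C\min(\phi,\Delta^{-\delta}). \tag{9}$$

Every moment in the first formula of (b) is $O(\phi)$, which gives the first bound. If $\Delta>0$, take $J$ attaining the maximum and replace $(\theta_{\mathbf i_j})_{j\in J}$ by an independent copy. The cumulant becomes zero. By (a) and (3), each moment changes by at most $C\varphi(\Delta)\le C\Delta^{-\delta}$. Since the cumulant is a fixed polynomial in these bounded moments, the second bound follows.

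Now let $t\ge1$. If $\Delta\le t$, the graph that joins sites of the tuple at distance at most $t$ is connected, so all of them lie within $kt$ of $\mathbf i_1$. There are therefore at most $C|A|t^{N(k-1)}$ tuples with $\Delta\le t$. By multilinearity, (9) and $N(k-1)<\delta$,
$$|\kappa_k(S_A)|\le C\int_0^\phi\#\{\text{tuples}:\Delta^{-\delta}>u\}\,du\le C|A|\int_0^\phi u^{-N(k-1)/\delta}\,du\le C|A|\,\phi^{1-N(k-1)/\delta}.$$
Finally, $H_5$ gives $\phi^{-N/\delta}\le Cn^{N/\delta}\le Cm^{1/5}$. ∎

*Proof of Lemma 3.* For $\mathbf i\ne\mathbf j$, conditions (2), (3) and fact (a) give
$$|\operatorname{Cov}(\theta_{\mathbf i},\theta_{\mathbf j})|\le C\min\big(\phi^{1+v},\varphi(\|\mathbf i-\mathbf j\|)\big).$$
Splitting the sum at a distance $\ell\ge1$, we obtain
$$\sum_{\mathbf j\ne\mathbf i}|\operatorname{Cov}(\theta_{\mathbf i},\theta_{\mathbf j})|\le C\ell^N\phi^{1+v}+C\ell^{-(\delta+1-N)}\sum_{t\ge\lfloor\ell\rfloor}t^\delta\varphi(t).$$
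Take $\ell=\eta\,\phi^{-v/N}$. Since $v(\delta+1-N)\ge N$, the right side is at most
$$C\phi\Big(\eta^N+\eta^{-(\delta+1-N)}\sum_{t\ge\lfloor\ell\rfloor}t^\delta\varphi(t)\Big).$$
The choice $\eta=1$ gives $O(\phi)$. If $\phi\to0$, then $\ell\to\infty$ for each fixed $\eta>0$, and the tail sum tends to zero by (4). Letting $\eta\to0$ gives $o(\phi)$. ∎

*Proof of Lemma 4.* Write $T_A=S_A(y_{\mathbf n})-ES_A(y_{\mathbf n})$. By Lemma 1, $E\big((H(y_{\mathbf n})-\alpha)^2\mid X=z\big)\to\alpha(1-\alpha)$ uniformly on the ball. Also $(E\theta)^2=O(\phi^2)=o(\phi)$. Hence Lemma 3 gives, uniformly in $A$,
$$ET_A^2=(1+o(1))\,V_{\mathbf n}|A|/n,\qquad\text{where } V_{\mathbf n}\asymp m. \tag{10}$$

Let $L=\lceil n^{1/\delta}\rceil$. Along the first coordinate, cut $\mathcal I_{\mathbf n}$ alternately into slabs of thickness $L^2$ and corridors of thickness $L$. Start with a slab; the last piece may be thinner. Denote the slabs by $A_j$ and the union of the corridors by $R$. Since $\delta>2N$,
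$$|R|\le n/L=o(n),\qquad \max_j|A_j|\le nL^2/n_1=o(n).$$
By (10), $ET_R^2=o(V_{\mathbf n})$ and $\sum_jET_{A_j}^2\sim V_{\mathbf n}$. By Lemma 2,
$$\sum_jET_{A_j}^4=\sum_j\Big(3(ET_{A_j}^2)^2+\kappa_4(T_{A_j})\Big)\le Cm\phi\max_j|A_j|+Cm^{8/5}=o(V_{\mathbf n}^2).$$
By Lyapunov's theorem, the sum of independent copies of the $T_{A_j}/\sqrt{V_{\mathbf n}}$ therefore tends to $N(0,1)$.

Separating one slab at a time by (a) and (3) gives, for every real $w$,
$$\Big|E\prod_je^{iwT_{A_j}}-\prod_jEe^{iwT_{A_j}}\Big|\le C\sum_j|A_j|\,\varphi(L)\le CL^\delta\varphi(L)\to0 .$$
So $\sum_jT_{A_j}/\sqrt{V_{\mathbf n}}$ has the same limit, and $T_R$ is negligible. ∎

*Construction for Example 4.* We use a discrete Boolean model. Since $v<1/\delta$, we can choose $\gamma>\delta+1$ with $(1+v)(1-1/\gamma)<1$.

Declare the finite intervals $J\subset\mathbb Z$ active independently, with probabilities $|J|^{-\gamma-2}$. Singletons are thus always active. The expected number of active intervals of length at least $t\geq1$ containing a given site is of order $t^{-\gamma}$. Let $J(i)$ be the longest active interval containing $i$, the leftmost in case of ties. Take uniform variables $U_i$ and standard normal variables $\zeta_i,\varepsilon_J$, independent of each other and of the intervals, and put
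$$X_i=\min\big(U_i,\ |J(i)|^{-\gamma/(1+v)}\big),\qquad Y_i=(\varepsilon_{J(i)}+\zeta_i)/\sqrt2 .$$

*The hypotheses hold.* Let $\mathcal G$ be the $\sigma$-field generated by the active intervals and the $U_i$. Given $\mathcal G$, the $Y_i$ are jointly Gaussian with unit variances. For $i\neq j$, their correlation is $1/2$ if $J(i)=J(j)$ and $0$ otherwise. Thus the joint conditional densities are bounded and $F^z=\Phi$ for all $z$. We may take $b_1=5$ and $b_2=1$, so $\beta=2n^{-1/2}$ and $q=q_n=C_n=0$.

We have $X_i\le h$ exactly when $U_i\le h$ or $|J(i)|\ge h^{-(1+v)/\gamma}$. Hence $\phi_0(h)\asymp h$, and two or more given distinct sites all lie in the ball with probability $O(h^{1+v})$. Condition (2)(ii) of [6] therefore holds for any increasing sequence with $0<v_k\le v$.

If $\operatorname{dist}(E,E')=t\ge1$, deactivating the intervals that meet both sets makes $(Z_i)_{i\in E}$ and $(Z_i)_{i\in E'}$ independent. This operation has an effect with probability at most $C\min(|E|,|E'|)t^{-\gamma}$. So (3) and (4) hold with $\varphi(t)=(1+t)^{-\gamma}$.

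*The conclusions fail.* Fix $u>0$, and put $y_n=u/\sqrt m$ and $\ell=a^{-(1+v)/\gamma}$. Let $0<|i-j|\le\ell/2$. With probability at least $c\ell^{-\gamma}$, exactly one active interval of length at least $\ell$ meets $\{i,j\}$, and it contains both sites. In that case $K_i=K_j=1$ and $J(i)=J(j)$.

Given $\mathcal G$, the covariance of $H_i(y_n)$ and $H_j(y_n)$ tends to $1/12$ when $J(i)=J(j)$, and is zero otherwise. Since $\ell\to\infty$ and $\ell=o(n)$,
$$\operatorname{Var}S(y_n)\ge E\operatorname{Var}\big(S(y_n)\mid\mathcal G\big)\ge cn\ell^{1-\gamma}=cn\,a^{(1+v)(1-1/\gamma)}.$$
Thus $\operatorname{Var}S(y_n)/m\to\infty$, whereas $ES(y_n)=O(\sqrt m)$.

Let $W$ be $S(y_n)$ centred and scaled to unit variance. Lemma 2, which does not use (2), gives $EW^4\le4$ for large $n$. By Hölder's inequality $E|W|\ge1/2$, so by the Cauchy–Schwarz inequality
$$\tfrac14\le EW^-\le\tfrac18+P\big(W\le-\tfrac18\big)^{1/2}.$$
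For large $n$, the event $W\le-1/8$ implies $S(y_n)<0$. By (1), $\liminf P(\sqrt m\,\widehat q>u)\ge1/64$ for every $u>0$. Hence $\sqrt m\,\widehat q$ is not tight. ∎
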